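\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\spn}{\operatorname{span}}

\title{ON THE FUNCTIONS FOR WHICH QUASI-NEWTON METHODS REDUCE TO A CONJUGATE GRADIENT METHOD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With exact linesearch, the conjugate gradient method and the quasi-Newton methods of the Broyden family generate the same iterates on a strictly convex quadratic, but not on a general convex function. We determine all analytic functions, with positive definite Hessian and superlinear growth, on which the Polak--Ribi\`ere method and the Broyden family agree from every initial point. In dimension at least three there are exactly two families. In the first, the convex conjugate is a quadratic plus a radial function. In the second, the function depends only on the Euclidean norm and on a Cartan--M\"unzner polynomial. Thus every isoparametric hypersurface of a sphere gives examples, including the hypersurfaces that are not group orbits.

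Agreement in the first four iterations implies agreement in all iterations, and the classification fails if analyticity is replaced by smoothness. We also prove a converse of quadratic termination. Either method always terminates within as many iterations as the Hessian at the minimizer has distinct eigenvalues if and only if the function belongs to the first family.
\end{abstract}

\section{Introduction}

We consider linesearch methods for the unconstrained problem
\begin{equation}\label{P}
\min_{x\in\R^n} f(x), \tag{P}
\end{equation}
where $f$ is strictly convex. From an initial point $x_0$, such a method computes a search direction $p_k$ and sets $x_{k+1}=x_k+\alpha_kp_k$.

The \emph{conjugate gradient method}, CG, forms $p_k$ from the current gradient and the previous direction. A \emph{quasi-Newton method}, QN, uses a matrix that depends on all previous iterations. On a quadratic this additional information has no effect on the iterates. Forsgren and Odland \cite{FO15} fix a quadratic objective and ask which update matrices give this behavior, and they remark that it is lost on general convex functions. We ask the opposite question. If the update is the usual one, for which objective functions do CG and QN coincide?

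Section~\ref{sec:background} describes the methods, the geometry that enters the answer, and earlier work. The results are in Section~\ref{sec:results}, the main ones being Theorems~\ref{thm:term} and~\ref{thm:main}. Section~\ref{sec:conclusions} contains concluding remarks.

\section{Background}\label{sec:background}

The following is assumed unless otherwise stated.

\begin{assumption}
The function $f:\R^n\to\R$, $n\ge2$, is real analytic, $\nabla^2f(x)\succ0$ for all $x$, and $f(x)/|x|\to\infty$ as $|x|\to\infty$. Its minimizer is placed at the origin, and $f(0)=0$.
\end{assumption}

Here $|\cdot|$ is the Euclidean norm, with unit sphere $\Sph$. A function of $|x|$ alone is called \emph{radial}. We let $H=\nabla^2f(0)$ and let $r$ be the number of distinct eigenvalues of $H$. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$.

The conjugate $f^*(g)=\max_x\{g^Tx-f(x)\}$ satisfies the same assumption, $\nabla f^*$ is the inverse of $\nabla f$, and $\nabla^2f^*(0)=H^{-1}$. A linear subspace $S$ is \emph{invariant} if $\nabla f(S)\subseteq S$. This is equivalent to $\nabla f^*(S)\subseteq S$. Indeed, if the latter holds and $x\in S$, then the minimizer $g$ of $f^*(g)-x^Tg$ over $S$ satisfies $\nabla f^*(g)-x\in S\cap S^\perp$, so that $\nabla f(x)=g\in S$. The converse is symmetric. A \emph{plane} is a two-dimensional linear subspace.

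Let $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The linesearch is exact throughout, and a method stops when $g_k=0$. Two methods at the same iterate produce the same next iterate precisely when their directions are parallel.

\subsection{Conjugate gradient method}

By CG we mean the method with $p_0=-g_0$ and
\begin{equation}\label{cg}
p_{k+1}=-Z_kg_{k+1},\qquad Z_k=I-\frac{s_ky_k^T}{s_k^Ty_k}.
\end{equation}
This is the formula of Hestenes and Stiefel \cite{HS}. Under exact linesearch it equals that of Polak and Ribi\`ere \cite{PR}. The null space of $Z_k$ is spanned by $s_k$, and its range is $y_k^\perp$.

\subsection{Quasi-Newton methods}

Dixon \cite{Dixon} showed that, with exact linesearch and the same initial data, all members of the Broyden family \cite{Broyden} generate the same iterates as long as their matrices are well defined and nonsingular. We may therefore let QN be the BFGS method,
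\[
p_k=-M_kg_k,\qquad M_0=\gamma I,\qquad M_{k+1}=Z_kM_kZ_k^T+\frac{s_ks_k^T}{s_k^Ty_k},
\]
where $\gamma>0$. Since $s_k^Tg_{k+1}=0$,
\begin{equation}\label{qn}
p_{k+1}=-Z_kM_kg_{k+1}.
\end{equation}
Hence $x_1$ and $x_2$ are the same for CG and QN, and both methods satisfy
\begin{equation}\label{orth}
s_k^Tg_{k+1}=0,\qquad s_{k+1}^Ty_k=0.
\end{equation}
The second relation shows that \eqref{cg} is the only direction of the form $-g_{k+1}+\beta p_k$ that can be parallel to that of QN. Our question is thus the same as asking when QN obeys a two-term recurrence, for any choice of $\beta$.

\subsection{Isoparametric hypersurfaces}

Let $n\ge3$. A hypersurface of $\Sph$ is \emph{isoparametric} if its principal curvatures are constant. A \emph{Cartan--M\"unzner polynomial} is a homogeneous polynomial $C$ of degree $\kappa\ge1$, not constant on $\Sph$, such that
\[
|\nabla C(x)|^2=\kappa^2|x|^{2\kappa-2},\qquad \Delta C(x)=\text{const}\cdot|x|^{\kappa-2}.
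\]
We use the following theorem of M\"unzner \cite{Munzner}; see also \cite[Chapter 3]{CR}.

\begin{theorem}[M\"unzner]\label{thm:munzner}
Let $\Sigma\subset\Sph$ be a compact connected isoparametric hypersurface with unit normal field $v$. Then there is a Cartan--M\"unzner polynomial whose level sets in $\Sph$ are exactly the sets $\{u\cos t+v(u)\sin t:u\in\Sigma\}$, $t\in\R$.
\end{theorem}

The degrees that occur are $1,2,3,4$ and $6$. Examples are a coordinate function, the difference $|x'|^2-|x''|^2$ for $x=(x',x'')$, and a multiple of the determinant on the traceless symmetric $3\times3$ matrices. Ferus, Karcher and M\"unzner \cite{FKM} constructed infinitely many quartic examples whose hypersurfaces are not orbits of a group of orthogonal transformations.

\subsection{Background results}

The equivalence of CG and QN on quadratics is classical; see, e.g., Nazareth \cite{Nazareth}. Forsgren and Odland \cite{FO15,FO18} characterize the matrices for which it holds. Limited-memory versions are treated by Kolda, O'Leary and Nazareth \cite{KON}, Ek and Forsgren \cite{EF}, and Bourhis et al.\ \cite{Bourhis}. In all these equivalence results the objective is quadratic.

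For general functions, Shanno \cite{Shanno} showed that CG is the BFGS method with its matrix reset in every iteration. For $n=2$, the relations \eqref{orth} determine the search line, so CG and QN agree on every function; see Powell \cite{Powell}. Finite termination on certain nonquadratic functions has been obtained by modifying the methods \cite{BKK,Davidon}. Here the methods are left unchanged.

We know of no earlier classification of the functions on which \eqref{cg} and \eqref{qn} agree. The closest result in spirit is that of Faber and Manteuffel \cite{FM} for linear systems. There, a three-term recurrence is explained either by an essentially symmetric matrix or by Krylov subspaces of very low dimension. Our two families play corresponding roles, although their theorem is not used.

\section{Results}\label{sec:results}

We begin with a test for a single iteration. When $g_1\ne0$, let $\Pi=\spn\{g_0,g_1\}$ and let $N$ be the orthogonal projector onto $\Pi^\perp$. Let $\sigma_j=s_j^Ty_j/y_j^Ty_j$.

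\begin{proposition}\label{prop:test}
Let $k\ge2$, and suppose that one of the methods generates nonzero gradients $g_0,\dots,g_{k-1}\in\Pi$. Then CG and QN, for every $\gamma$, generate the same $x_1,\dots,x_k$, and
\[
g_k=a_ky_{k-2}+z_k,\qquad a_k\in\R,\quad z_k\perp\Pi .
\]
CG and QN also agree in the next iteration if and only if
\begin{equation}\label{test}
a_k=0\quad\text{or}\quad z_k=0\quad\text{or}\quad\sigma_{k-2}=\gamma .
\end{equation}
Two QN methods with different $\gamma$ agree in the next iteration if and only if $a_k=0$ or $z_k=0$.
\end{proposition}

\begin{proof}
We use induction on $k$. The first claim is known for $k=2$, and for $k>2$ it follows from $z_{k-1}=0$. By \eqref{cg}, $s_0,\dots,s_{k-1}\in\Pi$. By \eqref{orth}, $y_{k-2}$ and $s_{k-1}$ form an orthogonal basis of $\Pi$, and $g_k\perp s_{k-1}$. This gives the form of $g_k$.

We have $M_{k-1}z_k=\gamma z_k$ and $M_{k-1}y_{k-2}=s_{k-2}$. Moreover, $s_{k-2}-\sigma_{k-2}y_{k-2}$ is a multiple of $s_{k-1}$. Hence
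\[
p_k^{CG}=-Z_{k-1}(a_ky_{k-2}+z_k),\qquad
p_k^{QN}=-Z_{k-1}(\sigma_{k-2}a_ky_{k-2}+\gamma z_k).
\]
The remaining claims follow, since $Z_{k-1}$ is injective on $s_{k-1}^\perp$.
\end{proof}

We say that \emph{the test holds at $k$} if, for a fixed $\gamma$, \eqref{test} is true for all $x_0$ near the origin to which the proposition applies.

For a differentiable function $F$, define
\begin{align*}
\omega_F(g,h)&=\nabla F(g)^Th-\nabla F(h)^Tg,\\
\Omega_F(g,g',g'')&=\omega_F(g,g')+\omega_F(g',g'')+\omega_F(g'',g).
\end{align*}
Note that $\omega_F=0$ if $F$ is a quadratic form, and that $\omega_F(g,h)=0$ if $F$ is radial and $g\perp h$. Since $x_j=\nabla f^*(g_j)$, we have, with $\omega=\omega_{f^*}$,
\begin{equation}\label{skew}
s_i^Ty_j-s_j^Ty_i=\omega(g_{i+1},g_{j+1})-\omega(g_{i+1},g_j)-\omega(g_i,g_{j+1})+\omega(g_i,g_j).
\end{equation}
For $j=i+1$, this and \eqref{orth} give
\begin{equation}\label{cyc}
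s_i^Tg_{i+2}=\Omega_{f^*}(g_i,g_{i+1},g_{i+2}).
\end{equation}

\subsection{Two families of functions}

\begin{definition}
The function $f$ is of \emph{quadratic type} if $f^*(g)-\frac12g^TH^{-1}g$ is radial. For $n\ge3$, it is of \emph{isoparametric type} if $f(x)=F(|x|,C(x))$ for some function $F$ and some Cartan--M\"unzner polynomial $C$.
\end{definition}

These families correspond to the first two alternatives in \eqref{test}.

\begin{proposition}\label{prop:quad}
If $f$ is of quadratic type, then CG and QN generate the same iterates for all $x_0$ and $\gamma$. The gradients are mutually orthogonal, and at most $r$ iterations are needed.
\end{proposition}

\begin{proof}
Define a sequence by letting $x_{k+1}$ minimize $f$ over $x_0+\spn\{g_0,\dots,g_k\}$ as long as $g_k\ne0$. Its gradients are mutually orthogonal, so the right-hand side of \eqref{skew} vanishes. Hence $s_k^Ty_j=s_j^Ty_k=0$ for $j<k$. It follows that $s_k$ spans the line in $\spn\{g_0,\dots,g_k\}$ that is orthogonal to $y_0,\dots,y_{k-1}$.

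Suppose that a method has generated $x_0,\dots,x_k$, $k\ge1$. Since $g_k$ is orthogonal to $s_j$ and $y_j$ for $j\le k-2$, we have $M_{k-1}g_k=\gamma g_k$. So for either method $p_k$ is parallel to $Z_{k-1}g_k$. This vector is orthogonal to $y_{k-1}$. As a combination of $g_k$ and $s_{k-1}$, it is also orthogonal to $y_0,\dots,y_{k-2}$. It is therefore parallel to $s_k$, and the method generates $x_{k+1}$.

Finally, $\spn\{g_0,Hg_0,H^2g_0,\dots\}$ has dimension at most $r$ and is mapped into itself by $\nabla f^*$. It thus contains all iterates and gradients, so at most $r$ gradients are nonzero.
\end{proof}

The next proposition is a variant of the known fact that transnormal functions on spheres have isoparametric level sets \cite{Wang,Miyaoka}. We prove the form that we need.

\begin{proposition}\label{prop:iso}
Let $n\ge3$. If $f$ is of isoparametric type, then every point lies in an invariant plane, and CG and QN generate the same iterates for all $x_0$ and $\gamma$. Conversely, if every point of a nonempty open subset of $\Sph$ lies in an invariant plane, then $f$ is of isoparametric type.
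\end{proposition}

\begin{proof}
Let $f(x)=F(|x|,C(x))$. On the dense open subset of $\Sph$ where $|C|<1$, the function $\kappa^{-1}\arccos C$ has a spherical gradient of unit length, so its gradient lines are arcs of great circles. For $u$ in this set, the plane $S=\spn\{u,\nabla C(u)\}$ therefore contains $\nabla C(x)$ for $x$ in an open sector of $S$, and hence for all $x\in S$. On a dense subset of $S$ the vectors $x$ and $\nabla C(x)$ are independent, and there $\nabla f(x)$ lies in their span. So $S$ is invariant. By taking limits, every point lies in an invariant plane. The iterates stay in such a plane through $x_0$, so $z_k=0$ for all $k$ in Proposition~\ref{prop:test}.

For the converse we may assume that $f$ is not radial. Choose $\rho$ such that $h(w)=f(\rho w)$ is not constant on $\Sph$, and let $G$ be the spherical gradient of $h$. An invariant plane through $w$ contains $G(w)$. Hence
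\[
w\wedge G(w)\wedge\nabla f(\alpha w+\beta G(w))=0
\]
on a nonempty open subset of $\Sph\times\R^2$, and by analyticity everywhere. Thus $\spn\{w,G(w)\}$ is invariant whenever $G(w)\neq0$.

Let $\Sigma$ be a component of a nonempty regular level set of $h$. Put $v=G/|G|$ and $X_t(u)=u\cos t+v(u)\sin t$ for $u\in\Sigma$. The derivatives of $u$ and $v(u)$ along $\Sigma$ are orthogonal to the invariant plane $\spn\{u,v(u)\}$. Consequently,
\begin{equation}\label{const}
f(\alpha X_t(u))\ \text{ is independent of }u\in\Sigma,\ \text{ for all }\alpha,t\in\R .
\end{equation}
In particular $h(X_t(u))=\bar h(t)$ and $G(X_t(u))=\bar h'(t)\,\partial_tX_t(u)$, where $\bar h$ is analytic and $\bar h'(0)\ne0$. If $\bar h'(t)\ne0$, then $X_t$ has the smooth left inverse $X\mapsto X\cos t-G(X)\sin t/\bar h'(t)$, so it is an immersion.

On the other hand, the derivative of $X_t$ at $u$ is singular if $\cot t$ is a principal curvature at $u$. All principal curvatures therefore belong to the finite set $\{\cot t:0<t<\pi,\ \bar h'(t)=0\}$, and by continuity they are constant. Theorem~\ref{thm:munzner} and \eqref{const} complete the proof.
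\end{proof}

\subsection{A converse of quadratic termination}

If $f$ is not of quadratic type, then by analyticity some Taylor term of $f^*$ of degree at least three is not radial. Let $P$ be the first such term and $d$ its degree. Then
\begin{equation}\label{exp}
f^*(g)=\tfrac12g^TH^{-1}g+R(g)+P(g)+O(|g|^{d+1}),
\end{equation}
where $R(g)=O(|g|^4)$ is a radial polynomial of degree less than $d$, possibly zero.

We study the methods for $g_0=\rho u$, with $u$ fixed and $\rho\to0^+$. Let $u_0=u,u_1,u_2,\dots$ be the gradients that CG generates on $\frac12x^THx$ from the initial gradient $u$. Call $u$ \emph{generic} if it has a nonzero component in every eigenspace of $H$. In that case $u_0,\dots,u_{r-1}$ are nonzero and $u_r=0$.

\begin{lemma}\label{lem:scale}
Let $u$ be generic and $j\le r$. Then $g_j=\rho u_j+O(\rho^2)$ for both methods. If \eqref{exp} holds, then also $g_i^Tg_j=O(\rho^d)$ for $i<j$.
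\end{lemma}

\begin{proof}
The vectors $g_j/\rho$ are the gradients generated on $\rho^{-2}f(\rho x)$. This function is analytic in $(\rho,x)$ and equals $\frac12x^THx$ at $\rho=0$. At $\rho=0$, each of the first $r$ steplengths is a simple zero of an analytic equation, and no denominator vanishes. So $g_j/\rho$ is analytic in $\rho$, which gives the first claim. For the same reason, an analytic change of the scaled function of order $\rho^{d-2}$ changes $g_j/\rho$ by $O(\rho^{d-2})$.

For a large constant $c$, the polynomial $\frac12g^TH^{-1}g+R(g)+c|g|^{2d}$ has a positive definite Hessian everywhere. Its conjugate is of quadratic type and differs from $f$ by $O(|x|^d)$. On that function the gradients are orthogonal by Proposition~\ref{prop:quad}, which gives the second claim.
\end{proof}

\begin{lemma}\label{lem:alg}
Let $r\ge2$ and let $P$ be a homogeneous polynomial of degree $d\ge3$. Suppose that either
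\begin{itemize}
\item[(i)] $\Omega_P(u_0,u_1,u_2)=0$ for all generic $u$, or
\item[(ii)] $\omega_P(u_{r-2},u_{r-1})=0$ for all generic $u$.
\end{itemize}
Then $P$ is radial.
\end{lemma}

\begin{proof}
By continuity, (i) extends to all $u\ne0$ that are not eigenvectors. We next rewrite (ii). Take an orthonormal eigenbasis of the Krylov subspace of a generic $u$, with eigenvalues $\lambda_i$. If $u$ has coordinates $\xi_i$, then $u_{r-1}$ has coordinates proportional to $1/(\xi_i\prod_{j\ne i}(\lambda_i-\lambda_j))$, since it is orthogonal to $u,\dots,H^{r-2}u$. Hence every generic vector $v$ occurs as $u_{r-1}$. Put
\[
m_j=v^TH^jv,\qquad w=m_0Hv-m_1v,\qquad D=m_0^2-m_1m_{-1}.
\]
Since $Hv\in\spn\{u_{r-2},v\}$, we have $u_{r-2}=tw$ with $t\ne0$. The last step is $-H^{-1}v$, so \eqref{orth} gives $tD=m_{-1}$. Thus (ii) is equivalent to the polynomial identity
\begin{equation}\label{poly}
m_{-1}^{d-2}\,\nabla P(w)^Tv=D^{d-2}\,\nabla P(v)^Tw,\qquad v\in\R^n .
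\end{equation}
In these forms, both hypotheses pass to subspaces spanned by eigenvectors.

\emph{Planes.} Consider a plane spanned by two eigenvectors with different eigenvalues. There, either hypothesis says that $\omega_P(u_0,u_1)=0$. Let $u,v$ be an orthonormal basis of the plane that does not consist of eigenvectors. One iteration takes the gradient $u$ to $tv$ and the gradient $v$ to $t'u$, where
\begin{equation}\label{tt}
t=-\frac{u^THv}{u^THu},\qquad t'=-\frac{u^THv}{v^THv},\qquad 0<tt'<1 .
\end{equation}
Therefore
\[
\nabla P(u)^Tv=t^{d-2}\nabla P(v)^Tu=(tt')^{d-2}\nabla P(u)^Tv .
\]
So $\nabla P(u)^Tv=0$, and $P$ is constant on the unit circle of the plane. Any two unit eigenvectors are joined by at most two such circles. The constant $c$ is thus common to all these circles, and it is zero if $d$ is odd. Subtracting $c|g|^d$ does not affect (i) or (ii), so we may assume that $P$ vanishes on all these planes.

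Suppose that $P\ne0$. Choose orthonormal eigenvectors $e_1,\dots,e_J$ with eigenvalues $\lambda_1>\dots>\lambda_J$ such that $P$ does not vanish on their span, with $J$ minimal. Restrict to this span, with coordinates $\xi_1,\dots,\xi_J$. Then $J\ge3$, and $\xi_1\cdots\xi_J$ divides $P$.

\emph{Case (i).} Let $u=e_1+\varepsilon\xi$ with $0\neq\xi\perp e_1$. Let $T=I-H/\lambda_1$, whose eigenvalues $\tau_2,\dots,\tau_J$ on $e_1^\perp$ lie in $(0,1)$. The CG formulas give $u_1=\varepsilon T\xi+O(\varepsilon^2)$ and $u_2=\varepsilon\bar\xi+O(\varepsilon^2)$, where
\[
\bar\xi=(I-H/\theta)T\xi,\qquad\theta=(T\xi)^TH(T\xi)/|T\xi|^2 .
\]
Write $P(\xi_1e_1+\xi)=\sum_i\xi_1^{d-i}P_i(\xi)$, and let $j$ be the least index with $P_j\ne0$. Then $2\le j\le d-1$, and
\begin{align*}
0&=\nabla P(u_0)^T(u_1-u_2)+\nabla P(u_1)^T(u_2-u_0)+\nabla P(u_2)^T(u_0-u_1)\\
&=\varepsilon^j\theta^{-1}\nabla P_j(\xi)^THT\xi-\varepsilon^{d-1}\big(P_{d-1}(T\xi)-P_{d-1}(\bar\xi)\big)+O(\varepsilon^{j+1}).
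\end{align*}
Differentiation along $HT\xi$ multiplies a monomial $\prod\xi_i^{b_i}$ by $\sum b_i\lambda_i\tau_i>0$. Hence $j=d-1$, and
\[
\theta^{-1}\nabla P_j(\xi)^THT\xi=P_j(T\xi)-P_j(\bar\xi).
\]
Now put $\xi=e_J+\delta\xi'$ with $\xi'\perp e_1,e_J$. Then $\theta=\lambda_J+O(\delta^2)$ and $\bar\xi=O(\delta)$, so $P_j(\bar\xi)=O(\delta^{d-1})$. Since $\xi_J$ divides $P_j$, all its monomials have degree at most $d-2$ in $\xi'$. Comparing the lowest powers of $\delta$, we find a monomial of $P_j$ with
\[
\sum_{i=2}^Jb_i\tau_i\frac{\lambda_i}{\lambda_J}=\prod_{i=2}^J\tau_i^{b_i}.
\]
Here all $b_i\ge1$ and $J\ge3$. The left-hand side is thus larger than $\tau_J$ and the right-hand side is smaller, a contradiction.

\emph{Case (ii).} The polynomial
\[
Q(v)=\nabla P(v)^Tw=\sum_i(m_0\lambda_i-m_1)\,\xi_i\,\partial_iP
\]
is homogeneous of degree $d+2$ and divisible by $\xi_1\cdots\xi_J$. It is not zero. Otherwise $P$ would be constant along each curve $e^{tH}v/|e^{tH}v|$, and these curves converge to eigenvectors, where $P$ vanishes.

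The quadratic form $m_{-1}$ is irreducible and does not divide $m_0$, so it does not divide $D$. By \eqref{poly}, $m_{-1}^{d-2}$ divides $Q$. Hence $J+2(d-2)\le d+2$, which forces $J=d=3$. Then $P$ is a multiple of $\xi_1\xi_2\xi_3$ and $Q=(\Lambda m_0-3m_1)P$, where $\Lambda=\lambda_1+\lambda_2+\lambda_3$. So $\Lambda m_0-3m_1=c'm_{-1}$ for a constant $c'$. The equation $\Lambda\lambda-3\lambda^2=c'$ then has three distinct roots, a contradiction.
\end{proof}

\begin{theorem}\label{thm:term}
Consider CG, or QN with any fixed $\gamma$. The method solves \eqref{P} in at most $r$ iterations from every $x_0$ near the origin if and only if $f$ is of quadratic type.
\end{theorem}

\begin{proof}
Sufficiency is Proposition~\ref{prop:quad}. If $r=1$, termination means that $\nabla f^*(g)$ is parallel to $g$ near the origin, so $f^*$ is radial.

Let $r\ge2$, and suppose that $f$ is not of quadratic type. For generic $u$ and small $\rho$, we have $g_{r-1}\neq0$ and $g_r=0$. By \eqref{cyc}, \eqref{exp} and Lemma~\ref{lem:scale},
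\[
0=\omega_{f^*}(g_{r-2},g_{r-1})=\omega_R(g_{r-2},g_{r-1})+\rho^d\omega_P(u_{r-2},u_{r-1})+O(\rho^{d+1}).
\]
The first term on the right is $O(\rho^2)\,g_{r-2}^Tg_{r-1}=O(\rho^{d+2})$. So (ii) of Lemma~\ref{lem:alg} holds and $P$ is radial, a contradiction.
\end{proof}

In particular, if $H$ has simple eigenvalues, the functions of quadratic type are exactly those with $n$-step termination.

\subsection{Hessians with at least two distinct eigenvalues}

We return to the comparison of CG and QN.

\begin{proposition}\label{prop:two}
Suppose that $r\ge2$, that the test holds at $k=2$, and that $f$ is not of quadratic type. Then $r=2$, and every generic vector lies in an invariant plane.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:alg}, the rational function $u\mapsto\Omega_P(u_0,u_1,u_2)$ is not identically zero. Let $u$ be generic with $\Omega_P(u_0,u_1,u_2)\ne0$ and $u^THu\ne\gamma u^TH^2u$. Such vectors are dense. For small $\rho$ we then have $\sigma_0\ne\gamma$.

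If $a_2=0$, then $g_0,g_1,g_2$ are mutually orthogonal, and \eqref{cyc} gives
\[
0=\rho^d\Omega_P(u_0,u_1,u_2)+O(\rho^{d+1}).
\]
This is false for small $\rho$. Hence $z_2=0$, that is, $g_2$ is a multiple of $y_0$. In the limit $u_2\in\spn\{u_0,u_1\}$, so $u_2=0$ and $r=2$.

Write $H^{-1}=\mu_1E_1+\mu_2E_2$ with spectral projectors $E_1,E_2$, and let $S(g)=\spn\{E_1g,E_2g\}$. We show by induction on the degree that every Taylor term $Q$ of $f^*$ satisfies $\nabla Q(g)\in S(g)$ for generic $g$. By analyticity, each such $S(g)$ is then invariant.

The claim is clear in degree two. Let $Q$ have degree $k\ge3$, and take $u$ as above. The directions of $g_0,g_1,y_0$ tend to those of $u,u_1,-Hu$, which are generic. So the induction hypothesis gives
\[
x_i=b_ig_i+c_iE_1g_i+\nabla Q(g_i)+O(|g_i|^k),\qquad i=0,1,2,
\]
with scalars $b_i$ and $c_i\to\mu_1-\mu_2\ne0$. Since $s_0,s_1\in\Pi$, the vector $\nu=Nx_i$ does not depend on $i$. With $K=NE_1(I-N)$,
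\[
\nu=c_iKg_i+N\nabla Q(g_i)+O(|g_i|^k),\qquad i=0,1,2.
\]
As $g_2=O(\rho^2)$, the equation for $i=2$ gives $\nu=O(\rho^2\|K\|+\rho^k)$. The vectors $g_0,g_1$ form an orthogonal basis of $\Pi$ with lengths of order $\rho$. The other two equations therefore show that $K=O(\rho^{k-2})$, and then that $\rho^{2-k}K$ has a limit $K_0$ with
\begin{equation}\label{K0}
(\mu_1-\mu_2)K_0u_i=-N_0\nabla Q(u_i),\qquad i=0,1.
\end{equation}
Here $N_0=\lim N$ is the projector onto $S(u)^\perp$, which commutes with $E_1$.

From $E_1^2=E_1$ we get $K=NE_1K+KE_1(I-N)$. In the limit $K_0=E_1K_0+K_0E_1$, that is, $E_1K_0=K_0E_2$ and $E_2K_0=K_0E_1$. Define
\[
\chi(u)=\frac{|E_1N_0\nabla Q(u)|}{|E_2u|}+\frac{|E_2N_0\nabla Q(u)|}{|E_1u|}.
\]
Since $E_ju_1$ is parallel to $E_ju$, \eqref{K0} gives $\chi(u_1)=\chi(u)$. By continuity this holds for all generic $u$. Applying it twice and using \eqref{tt}, we obtain $\chi(u)=\chi(tt'u)=(tt')^{k-2}\chi(u)$. Hence $\chi=0$, which completes the induction.
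\end{proof}

\subsection{Hessians with a single eigenvalue}

In this section $H^{-1}=\mu I$ and $f$ is not radial. The quadratic model is now solved in one iteration and does not indicate any planes, so these must be found from the higher-order terms.

Let $P$ and $d$ be as in \eqref{exp}. Let $L$ be the first nonzero Taylor term of $f^*$ beyond the quadratic one, and let $\ell$ be its degree, so that $3\le\ell\le d$. For $t\in\R$ and $w\in\Sph$, write
\begin{equation}\label{polar}
\nabla f^*(tw)=c(t,w)\,tw+t^{d-1}V(t,w),\qquad V(t,w)\perp w .
\end{equation}
Both $c$ and $V$ are analytic, with
\[
c(t,w)=\mu+\ell L(w)t^{\ell-2}+O(|t|^{\ell-1}),\qquad V_0(w):=V(0,w)=\nabla P(w)-dP(w)w .
\]
Put $\Phi=V/|V|$ and $\Phi_0=V_0/|V_0|$ where these are defined. Let $\mathcal U$ be the open set of $u\in\Sph$ such that $L$ and $V_0$ are nonzero both at $u$ and at $v=\Phi_0(u)$. The proof of the next lemma adapts an argument of Gordan and Noether \cite{GN}.

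\begin{lemma}\label{lem:U}
The set $\mathcal U$ is not empty.
\end{lemma}

\begin{proof}
Let $h(g)=P(g)/|g|^d$. Then $\nabla h=V_0$ on $\Sph$, and $\nabla h\to0$ at infinity. We claim that no nonzero polynomial $Q$ satisfies $Q\circ\nabla h\equiv0$.

Otherwise, take such a $Q$ of least degree. The vector field $Y=(\nabla Q)\circ\nabla h$ is then not identically zero, and $(\nabla^2h)Y=0$. So $\nabla h$, and with it $Y$, is constant along the integral curves of $Y$. If $Y(g)\ne0$, it follows that $\nabla h(g+tY(g))=\nabla h(g)$ for small $t$. By analyticity this extends to a half-line that avoids the origin, and hence $\nabla h(g)=0$. Thus $\nabla h$ vanishes on a nonempty open set, which contradicts that $P$ is not radial.

Apply the claim to $Q(g)=L(g)\,\big||g|^2\nabla P(g)-dP(g)g\big|^2$. By homogeneity and analyticity, $L(u)\,Q(V_0(u))\ne0$ on a dense subset of $\Sph$, and this subset lies in $\mathcal U$.
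\end{proof}

\begin{lemma}\label{lem:four}
Suppose that the test holds at $k=2$ and $k=3$. Let $u\in\mathcal U$, $v=\Phi_0(u)$, $t_0=\rho$ and $w_0=u$. Then $\Phi_0(v)=\pm u$. For small $\rho$, the gradients $g_0,\dots,g_3$ are nonzero and lie in $\Pi$. They may be written $g_j=t_jw_j$ with $t_j\in\R$ and $w_j\in\Sph$, where, with $\tau=t_1/\rho$,
\begin{gather*}
0<\tau\asymp\rho^{d-2},\qquad |t_2|\asymp\tau t_1,\qquad t_3=o(|t_2|),\\
w_1\to v,\qquad w_2=\frac{u-\tau w_1}{\sqrt{1+\tau^2}},\qquad w_3=w_1+O(\tau).
\end{gather*}
\end{lemma}

\begin{proof}
Since $f$ decreases, $|g_{j+1}|=O(|g_j|)$. Also $x_j=\mu g_j+O(|g_j|^2)$, so $g_{j+1}=g_j+s_j/\mu+O(|g_j|^2)$. By \eqref{orth},
\begin{equation}\label{proj}
g_{j+1}=\Big(I-\frac{s_js_j^T}{s_j^Ts_j}\Big)g_j+O(|g_j|^2).
\end{equation}

\emph{First iteration.} The components of $x_0$ and $x_1$ orthogonal to $u$ are equal, and $g_1\perp u$. Hence $\mu g_1+O(|g_1|^2)=\rho^{d-1}V(\rho,u)$. With $t_1=|g_1|$, this gives $\tau\asymp\rho^{d-2}$ and $w_1\to v$.

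\emph{Second iteration.} The stated vector $w_2$ is parallel to $y_0$, so $s_1,w_2$ is an orthogonal basis of $\Pi$. Since $t_1=\rho\tau$, \eqref{proj} gives
\[
g_2=(g_1^Tw_2)w_2+O(t_1^2)=-\tau t_1(w_2+o(1)).
\]
Thus $a_2\ne0$. For $j=0,1$ we now know that $g_{j+1}=o(|g_j|)$, so that
\[
y_j^T(s_j-\gamma y_j)=(\mu-\gamma)|y_j|^2+\ell L(g_j)+o(|g_j|^\ell).
\]
As $L(u)L(v)\ne0$, this is nonzero for small $\rho$, whether or not $\mu=\gamma$. Hence $\sigma_0\neq\gamma$ and $\sigma_1\ne\gamma$. The test gives $z_2=0$, so $g_2=t_2w_2$ with $|t_2|\asymp\tau t_1$.

By \eqref{polar}, the equality $Nx_1=Nx_2$ reads $t_1^{d-1}NV(t_1,w_1)=t_2^{d-1}NV(t_2,w_2)$. Dividing by $t_1^{d-1}$ and passing to the limit, we get $V_0(v)\in\spn\{u,v\}$. Therefore $V_0(v)=bu$ with $b\ne0$.

\emph{Third iteration.} The step $s_2\in\Pi$ is orthogonal to $y_1$, and $y_1/|y_1|\to-v$. So the line spanned by $s_2$ tends to that spanned by $u$. Since $w_2\to u$, \eqref{proj} gives $g_3=o(|t_2|)$.

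Suppose that $a_3=0$ along a sequence $\rho\to0$. Then $g_3\perp\Pi$, and $\Omega_{f^*}(g_1,g_2,g_3)=0$ by \eqref{cyc}. Insert \eqref{polar}. The terms that contain $c$ reduce to
\[
\big(c(t_1,w_1)-c(t_2,w_2)\big)g_1^Tg_2=-\ell L(v)\,\tau t_1^{\ell-1}t_2\,(1+o(1)).
\]
One of the terms that contain $V$ is
\[
t_1^{d-1}V(t_1,w_1)^Tg_2=b\,t_1^{d-1}t_2\,(1+o(1)),
\]
and the others are $o(t_1^{d-1}|t_2|)$. The sum can vanish only if $\tau\asymp t_1^{d-\ell}$, that is, only if
\[
d-2=(d-1)(d-\ell).
\]
This is impossible, since $0<d-2<d-1$. So $a_3\ne0$ for small $\rho$, and the test gives $z_3=0$. Hence $g_3$ is a nonzero multiple of $y_1=-t_1(w_1+O(\tau))$.
\end{proof}

The lemma places four iterates in a common translate of $\Pi$. We now show that this alone forces an invariant plane.

\begin{proposition}\label{prop:one}
Suppose that the test holds at $k=2$ and $k=3$. Then $\Pi_0=\spn\{u,\Phi_0(u)\}$ is invariant for every $u\in\mathcal U$.
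\end{proposition}

\begin{proof}
Use the notation of Lemma~\ref{lem:four}. Let $N_0$ be the projector onto $\Pi_0^\perp$, and put $\varepsilon_j=|N\Phi(t_j,w_j)|$. The vector $Nx_j=t_j^{d-1}NV(t_j,w_j)$ is the same for $j=0,\dots,3$, and each $|V(t_j,w_j)|$ has a positive limit. Hence
\begin{equation}\label{eps}
\varepsilon_0+\varepsilon_1+\varepsilon_2\le o(1)\,\varepsilon_3 .
\end{equation}

\emph{The leading term.} We have $\Phi(t_3,w_3)=\Phi(t_1,w_1)+O(\tau)$, so $\varepsilon_3\le\varepsilon_1+O(\tau)$. By \eqref{eps}, $\varepsilon_3=O(\tau)$ and $\varepsilon_1,\varepsilon_2=o(\tau)$.

The unit vector $\Phi(t_1,w_1)$ is orthogonal to $w_1$, lies within $\varepsilon_1$ of $\Pi=\spn\{u,w_1\}$, and tends to $\Phi_0(v)=\pm u$. It therefore equals $\Phi_0(v)+o(\tau)$. Since $t_1=o(\tau)$, also $\Phi_0(w_1)=\Phi_0(v)+o(\tau)$. By Lemma~\ref{lem:four}, $\Phi_0\circ\Phi_0=\pm\mathrm{id}$ near $u$, so the derivative $\Phi_0'(v)$ is invertible. Hence $w_1=v+o(\tau)$.

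It follows that $N=N_0+o(\tau)$ and $w_2=u-\tau v+o(\tau)$. Thus
\[
o(\tau)=N_0\Phi(t_2,w_2)=-\tau N_0\Phi_0'(u)v+o(\tau),
\]
and so $\Phi_0'(u)\Phi_0(u)\in\spn\{u,\Phi_0(u)\}$ for all $u\in\mathcal U$. The integral curves of $\Phi_0$ in $\mathcal U$ have unit speed and lie in $\Sph$, so their acceleration at $u$ must be $-u$. They are therefore arcs of great circles. By analyticity,
\begin{equation}\label{circle}
V_0(w)\in\Pi_0\qquad\text{for all }w\in\Pi_0\cap\Sph .
\end{equation}

\emph{The higher terms.} We claim that $V(t,w)\wedge V_0(w)\equiv0$. Otherwise, let $t^k$, $k\ge1$, be the lowest power in its expansion whose coefficient is not identically zero on $\Sph$. Choose $u\in\mathcal U$ at which this coefficient is nonzero. Then $|\Phi(\rho,u)-v|\asymp\rho^k$, and $\Phi(t,w)=\Phi_0(w)+O(|t|^k)$ uniformly for $w$ near $u$ or $v$. For such $w$, \eqref{circle} gives
\begin{equation}\label{normal}
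|N_0\Phi(t,w)|=O(|N_0w|+|t|^k).
\end{equation}

Put $\eta=|N_0w_1|$ and $\zeta=\eta+\rho^k>0$. Since $w_1\perp u$ and $w_1\to v$, we have $w_1=v+O(\eta)$ and $N=N_0+O(\eta)$. As $|N_0w_3|\le\eta$, \eqref{normal} gives $\varepsilon_3=O(\zeta)$. Hence $\varepsilon_0,\varepsilon_2=o(\zeta)$ by \eqref{eps}.

As $|N_0w_2|\le\tau\eta$ and $t_2=o(\rho)$, \eqref{normal} also gives $N_0\Phi(t_2,w_2)=o(\zeta)$. Now
\[
\Phi(t_2,w_2)=\alpha u+\beta w_1+O(\varepsilon_2),\qquad\beta\to1 .
\]
Applying $N_0$ yields $\eta=o(\zeta)$. Finally, $\Phi(\rho,u)=w_1+O(\varepsilon_0)$, so $\rho^k=O(\eta+\varepsilon_0)=o(\zeta)$. Thus $\zeta=o(\zeta)$, a contradiction, and the claim follows.

By the claim, \eqref{circle} and \eqref{polar}, we have $\nabla f^*(tw)\in\Pi_0$ for all $t$ and all $w\in\Pi_0\cap\Sph$ with $V_0(w)\ne0$. Such $w$ are dense in the circle, so $\Pi_0$ is invariant.
\end{proof}

\subsection{The functions on which CG and QN coincide}

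\begin{theorem}\label{thm:main}
Let $n\ge3$. The following are equivalent.
\begin{itemize}
\item[(i)] CG and QN generate the same iterates for all $x_0$ and all $\gamma>0$.
\item[(ii)] For some $\gamma>0$, CG and QN agree in the first four iterations for all $x_0$ near the origin.
\item[(iii)] Two QN methods with different values of $\gamma$ agree in the first four iterations for all $x_0$ near the origin.
\item[(iv)] The function $f$ is of quadratic type or of isoparametric type.
\end{itemize}
If $H$ is not a multiple of the identity, four may be replaced by three.
\end{theorem}

\begin{proof}
Propositions~\ref{prop:quad} and~\ref{prop:iso} show that (iv) implies (i), and (i) clearly implies (ii) and (iii). By Proposition~\ref{prop:test}, each of (ii) and (iii) implies that the test holds at $k=2$ and $k=3$. For $k=2$, three iterations suffice.

Suppose that $f$ is not of quadratic type. If $r\ge2$, apply Proposition~\ref{prop:two}. If $r=1$, apply Lemma~\ref{lem:U} and Proposition~\ref{prop:one}. In both cases, every point of a nonempty open subset of $\Sph$ lies in an invariant plane. By Proposition~\ref{prop:iso}, $f$ is of isoparametric type.
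\end{proof}

Quadratics are singled out once the preconditioner is allowed to vary. CG with preconditioner $B\succ0$ and QN with $M_0=B^{-1}$ are the methods above in the variables $B^{1/2}x$.

\begin{corollary}
Let $n\ge3$. Preconditioned CG and QN generate the same iterates for all $x_0$ and all $B\succ0$ if and only if $f$ is quadratic.
\end{corollary}

\begin{proof}
Sufficiency follows from Proposition~\ref{prop:quad}. For necessity, choose two matrices $B$ that are not proportional, each such that $B^{-1}H$ has at least three distinct eigenvalues. By Propositions~\ref{prop:test} and~\ref{prop:two}, each Taylor term of $f^*$ of degree at least three is a multiple of a power of $g^TB^{-1}g$, for both choices of $B$. All these terms therefore vanish.
\end{proof}

\subsection{Remarks on examples and on the assumptions}

Both families contain nonquadratic functions, and neither contains the other. The function
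\[
f(x)=\min_z\big\{\tfrac12z^THz+\tfrac34|x-z|^{4/3}\big\}
\]
has the conjugate $\frac12g^TH^{-1}g+\frac14|g|^4$, so it is of quadratic type for every $H\succ0$. For $r\ge3$ it is not of isoparametric type, since an invariant plane is also invariant under $H$.

If $C$ is a Cartan--M\"unzner polynomial of degree $3$, $4$ or $6$, then
\[
f(x)=|x|^2+|x|^6+\varepsilon C(x)
\]
is a strongly convex polynomial of isoparametric type for small $\varepsilon\ne0$. It is not of quadratic type, since $r=1$ and $f$ is not radial. With the inhomogeneous quartics of \cite{FKM}, the methods behave as on a function of two variables, although the level sets on spheres are not orbits of a symmetry group.

Theorem~\ref{thm:main} is false for $C^\infty$ functions. Let $f(x)=\frac12|x|^2+\varepsilon b(x)$, where $b$ is any smooth function supported in $1<|x|<2$ and $\varepsilon$ is small. Then $f$ is strongly convex, and $f(x_1)\le f(x_0-g_0)=O(\varepsilon^2)$ uniformly in $x_0$. So $x_1,x_2,\dots$ lie in the unit ball, where $\nabla f(x)=x$. All gradients stay in $\spn\{x_0,g_0\}$, and the methods agree by Proposition~\ref{prop:test}, which does not use analyticity. However, if $H=I$ and $f$ belongs to either family, then the gradient lines of its restriction to a sphere about the origin are arcs of great circles. The function $b$ may be chosen so that this fails.

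\section{Conclusions}\label{sec:conclusions}

For analytic functions of at least three variables, the equivalence of CG and QN has exactly two causes. Either the conjugate differs from a quadratic by a radial function, and the gradients stay mutually orthogonal. Or the function is constant along an isoparametric family, and every run stays in a plane. By Theorem~\ref{thm:main}, these are also the only cases in which the scaling of the initial matrix never affects the iterates of the Broyden family. By Theorem~\ref{thm:term}, only the first family retains the termination bound of the quadratic model.

Some questions remain open. We have not determined the functions on which the methods always terminate but need more than $r$ iterations. We do not know whether three iterations suffice in Theorem~\ref{thm:main} when $r=1$. Since CG is limited-memory BFGS with one stored pair, it is also natural to ask whether a larger memory reproduces BFGS on any further functions. Finally, all our results assume exact linesearch and exact arithmetic.

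\end{document}
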